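\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Tq}{\mathbb{T}^q}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Ut}{\widetilde U_j(t)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact rates for the two-sample problem]{On exact rates of normal approximation for the two-sample problem on multidimensional tori}
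\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact order of the normal approximation error is found for the needlet $U$-statistic proposed by Bourguin and Durastanti to compare two Poisson processes on the $q$-dimensional torus. The result holds in the Wasserstein, Kolmogorov and total variation distances, for every square integrable density and every relation between the frequency $B^j$ and the expected sample size $R_t$. For densities in $L^3$ the order is $B^{-jq/2}+B^{jq}R_t^{-2}$, and the asymptotic constants are identified. This rate can be as small as $R_t^{-2/3}$, whereas the Stein--Malliavin fourth moment bounds are never of smaller order than $R_t^{-1/2}$. Edgeworth expansions of every order are established in weighted total variation, and asymptotic normality is characterized for arbitrary densities. An example shows that square integrability cannot be replaced by membership in all the spaces $L^p$, $p<2$.
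\end{abstract}
\subjclass[2020]{60F05, 60G55, 62E17, 62G10, 62G20}
\keywords{Two-sample problem; Poisson $U$-statistics; needlets; optimal rates; Edgeworth expansions; total variation}
\maketitle

\section{Introduction}
\noindent This paper determines how far from Gaussian the needlet two-sample statistic of Bourguin and Durastanti \cite{BD16} is. Two independent Poisson processes $N_t^1$ and $N_t^2$ are observed on $\Tq=(\R/2\pi\Z)^q$, and one has to decide whether their intensities agree. Under the null hypothesis, assumed throughout, both have the control measure
\[
\mu_t(d\theta)=R_tf(\theta)\,d\theta,
\]
where $R_t>0$ and $f$ is a probability density. Let $\{\psi_{j,k}\}$ be the toroidal needlets with scale parameter $B>1$ and window $b$ (see Subsection \ref{sub:needlets}). The statistic is
\begin{equation}\label{eq:U}
U_j(t)=\sum_{k=1}^{K_j}\left[\Big(\int\psi_{j,k}\,d(N_t^1-N_t^2)\Big)^2-\int\psi_{j,k}^2\,d(N_t^1+N_t^2)\right],
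\end{equation}
and its normalized version is $\Ut=U_j(t)/\sqrt{\Var U_j(t)}$.

The statistic is driven by the pairs of observations at distance about $B^{-j}$, and for square integrable $f$ there are about $R_t^2B^{-jq}$ of them. The available Berry--Esseen bounds contain the inverse square root of this number. However, the two samples enter \eqref{eq:U} with opposite signs, so an isolated pair makes a symmetric contribution. One may therefore hope to remove the square root, provided that the law of $U_j(t)$ has no lattice structure. The main task of the paper is to exclude such a structure without any smoothness of $f$, and for a kernel through which all the observations interact.

\subsection{An overview of the literature}
Kernel two-sample tests for Poisson processes were studied in \cite{FLR13}. Normal approximations for needlet $U$-statistics, based on the Stein--Malliavin method of \cite{PSTU10}, were developed in \cite{BDMP16,BD16,BD17}. The main theorem of \cite{BD16} (we refer to the arXiv version) concerns two families of densities, whose Fourier coefficients are proportional to
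\begin{equation}\label{eq:models}
(1+|n|)^{-\alpha}\quad\text{(radial model)},\qquad \prod_{m=1}^q(1+|n_m|)^{-\alpha}\quad\text{(product model)}.
\end{equation}
With $Z$ standard Gaussian, $M=B^j$ in the radial model and $M=B^{jq}$ in the product model, it states that
\begin{equation}\label{eq:BD}
d_W(\Ut,Z)\lesssim\begin{cases}R_t^{-1/2}M^{1/4}+R_t^{-1/2}+M^{-1/2},&\alpha\ge1,\\ R_t^{-1/2}M^{1/4}+R_t^{-1/2}M^{1-\alpha}+M^{1-2\alpha},&\frac12\le\alpha<1.\end{cases}
\end{equation}

The strongest general results we know that apply to \eqref{eq:U} are the later fourth moment theorems on the Poisson space. For a normalized multiple integral with fourth cumulant $\kappa_4$, they bound the Wasserstein distance \cite{DP18,DVZ18} and the Kolmogorov distance \cite{DP18,Zhe26} by a multiple of $\sqrt{\kappa_4}$. Criteria for the optimality of Stein--Malliavin bounds on the Poisson space are given in \cite{AP15}, and faster rates for some single Poisson integrals in \cite{Pri18}. On Gaussian chaos, Nourdin and Peccati \cite{NP15} proved that the total variation distance has exact order $\max(|\kappa_3|,\kappa_4)$; see \cite{Man26} for Edgeworth expansions in that setting. Our result is an analogue of \cite{NP15} for \eqref{eq:U}. No such analogue holds for all double Poisson integrals, as Proposition \ref{prop:counter} shows. Edgeworth approximations of the distribution function of related kernel statistics, arising in regression, were obtained in \cite{FL03,GG08}.

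Several of our tools are classical. Low frequencies are treated by the method of cumulants \cite{SS91}, which was applied to Poisson chaos in \cite{ST23}. Lemma \ref{lem:decouple} is a Poisson form of G\"otze's symmetrization inequality \cite{Got79,BG99}. The highest frequencies are handled by H\"ormander's $L^2$ argument for oscillatory integrals \cite{Hor73}.

\subsection{Main results}
Two constants $\ell_0$ and $j_0$, depending only on $q,B,b$, are fixed in Subsection \ref{sub:needlets}, and we always take $j\ge j_0$. Divide $\Tq$ into $\lceil2\pi B^j/\ell_0\rceil^q$ congruent cubes, called \emph{cells}. Let $f_j$ be the function that equals, on each cell, the average of $f$ over that cell. For a finite nonzero measure $\rho$, put
\[
S_p(\rho)=\sum_{Q\text{ cell}}\rho(Q)^p,\qquad \Delta(\rho)=\frac{S_3(\rho)}{S_2(\rho)^{3/2}}+\frac1{S_2(\rho)}.
\]
The rate will be
\begin{equation}\label{eq:Delta}
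\Delta:=\Delta(\mu_t)\asymp\frac{\norm{f_j}_3^3}{\norm{f_j}_2^3}\,B^{-jq/2}+\frac{B^{jq}}{R_t^2\norm{f_j}_2^2},
\end{equation}
where $\asymp$ denotes two-sided bounds up to constants. Constants may always depend on $q,B,b$. They never depend on $j$ or $t$, and they depend on $f$ only where this is indicated.

A measure $\rho$ is called \emph{$\Lambda$-flat} if on every cell $Q$ it has a density bounded by $\Lambda\rho(Q)/|Q|$. The following condition asks that a modest part of $\mu_t$ be flat.

\begin{condition}\label{cond}
For given $\Lambda\ge1$ and $\gamma\in(0,1]$, there is a $\Lambda$-flat measure $\rho\le\mu_t$ with $S_2(\rho)\ge\Lambda^{-1}S_2(\mu_t)^\gamma$ and $\Delta(\rho)\le\Lambda\Delta^\gamma$.
\end{condition}

Let $\varphi$ be the standard Gaussian density and $H_p$ the monic Hermite polynomials. The Edgeworth approximations, arranged by degree, are
\[
g_r=\varphi\sum_{p=0}^r\beta_pH_p,\qquad \beta_p=\frac{\E H_p(\Ut)}{p!}.
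\]
The symbol $\dd$ stands for any one of the Wasserstein, Kolmogorov and total variation distances $d_W$, $d_K$, $d_{TV}$.

\begin{theorem}\label{thm:main}
Let $f$ be a probability density on $\Tq$, and let $j\ge j_0$ and $R_t>0$.
\begin{enumerate}[(i)]
\item Without further assumptions,
\[
\dd(\Ut,Z)\ge c\min(1,\Delta),\qquad d_W(\Ut,Z)\le C\sqrt\Delta.
\]
Hence, along any sequence of triples $(f,j,R_t)$, the statistic $\Ut$ converges in law to $Z$ if and only if $\Delta\to0$.
\item Under Condition \ref{cond}, with constants depending on $\Lambda$ and $\gamma$,
\begin{equation}\label{eq:exact}
\dd(\Ut,Z)\asymp\min(1,\Delta).
\end{equation}
If moreover $\Delta\le1$, then for all integers $r,w\ge0$,
\begin{equation}\label{eq:edgeworth}
\int_\R(1+|x|)^w\,\big|\Prob(\Ut\in dx)-g_r(x)\,dx\big|\le C_{r,w,\Lambda,\gamma}\,\Delta^{(r+1)/4}.
\end{equation}
\item Condition \ref{cond} is satisfied in each of the following cases:
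\begin{enumerate}[(a)]
\item $f\in L^2$, with $\gamma=1$ and $\Lambda$ depending only on an upper bound for $\norm f_2$;
\item $f$ is arbitrary and $B^{jq}\le R_t^{2-2\gamma}$, with $\Lambda$ depending only on $f$;
\item $f\ge\vartheta f_j$ for some $\vartheta>0$, with $\gamma=1$ and $\Lambda=\vartheta^{-2}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:L2}
Fix a density $f\in L^2$. With constants depending on $f$ only through $\norm f_2$,
\[
\dd(\Ut,Z)\asymp\min\big\{1,\ \norm{f_j}_3^3\,B^{-jq/2}+B^{jq}R_t^{-2}\big\}.
\]
The distance tends to zero if and only if $j\to\infty$ and $B^{jq}R_t^{-2}\to0$. In that regime, if $f\in L^3$, then
\begin{gather*}
d_W(\Ut,Z)\sim\E|\beta_3^*H_2(Z)+\beta_4^*H_3(Z)|,\qquad d_K(\Ut,Z)\sim\norm{(\beta_3^*H_2+\beta_4^*H_3)\varphi}_\infty,\\
d_{TV}(\Ut,Z)\sim\tfrac12\E|\beta_3^*H_3(Z)+\beta_4^*H_4(Z)|.
\end{gather*}
Here $\sim$ means that the ratio tends to one, $G(x)=(2\pi)^{-q}\int_{\R^q}b^2(|\xi|)e^{\ii\langle\xi,x\rangle}d\xi$, and
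\[
\beta_3^*=\frac{\sqrt2\,\norm f_3^3\,(G*G*G)(0)}{3\,\norm f_2^3\,\norm G_2^3}\,B^{-jq/2},\qquad
\beta_4^*=\frac{\norm G_4^4}{48\,\norm f_2^2\,\norm G_2^4}\,\frac{B^{jq}}{R_t^2}.
\]
\end{corollary}

\begin{corollary}\label{cor:models}
Let $f$ be one of the densities \eqref{eq:models}, with any $\alpha>0$, and write $D=B^{jq}$. Put $(a,J)=(\alpha/q,j)$ in the radial model and $(a,J)=(\alpha,j^q)$ in the product model. Then \eqref{eq:exact} holds, and
\[
\Delta\asymp\begin{cases}
D^{-1/2}+DR_t^{-2},&a>2/3,\\
JD^{-1/2}+DR_t^{-2},&a=2/3,\\
D^{3/2-3a}+DR_t^{-2},&1/2<a<2/3,\\
J^{-3/2}+J^{-1}DR_t^{-2},&a=1/2.
\end{cases}
\]
For $a<1/2$, the distance $\dd(\Ut,Z)$ is bounded away from zero. All constants may depend on $\alpha$.
\end{corollary}

The exponent $2$ in Theorem \ref{thm:main}(iii)(a) cannot be lowered.

\begin{proposition}\label{prop:counter}
There are a density $f\in\bigcap_{1\le p<2}L^p$ and a sequence of pairs $(j,R_t)$ along which $\Delta\to0$ and $d_W(\Ut,Z)\asymp\sqrt\Delta$.
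\end{proposition}

\begin{remark}
For fixed $f\in L^2$, Lemma \ref{lem:cumulants} shows that the fourth moment bound satisfies
\[
\sqrt{\kappa_4}\gtrsim B^{-jq/2}+B^{jq/2}R_t^{-1}\ge2R_t^{-1/2}.
\]
For $f\in L^3$, the true error is of strictly smaller order throughout the range $R_t\ll B^{jq}\ll R_t^2$. Its minimal order is $R_t^{-2/3}$, attained when $B^{jq}\asymp R_t^{4/3}$. For singular densities there is also a gain when $R_t$ is arbitrarily large. For instance, if $1/2<a<2/3$ in Corollary \ref{cor:models}, then $\sqrt{\kappa_4}\gtrsim D^{1-2a}$, while the first term of $\Delta$ is the power $3/2$ of this quantity.
\end{remark}

\begin{remark}
In the product model, the term $R_t^{-1/2}M^{1/4}$ of \eqref{eq:BD} is replaced by its fourth power, the middle term disappears, and regularity stops affecting the rate beyond $\alpha=2/3$ rather than $\alpha=1$. The lower bounds also show that \eqref{eq:BD} needs correcting in some ranges. For $3/4<\alpha<1$, its last term is smaller than the true error in the product model. In the radial model with $q\ge2$, there is no central limit theorem if $\alpha<q/2$, or if $\alpha>q/2$ and $B^{jq}\asymp R_t^2$.
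\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:background} rewrites the statistic as a sum over pairs of signed points and records the properties of its kernel. Section \ref{sec:proofs} derives the results above from estimates on cumulants and characteristic functions. These estimates are proved in Section \ref{sec:aux}.

\section{Background and notation}\label{sec:background}

\subsection{Distances and double Poisson integrals}\label{sub:poisson}
The distances $d_W$, $d_K$ and $d_{TV}$ between $X$ and $Y$ are the suprema of $|\E h(X)-\E h(Y)|$ over $1$-Lipschitz functions, indicators of half-lines and indicators of Borel sets, respectively. Each is at most $\int(1+|x|)\,|\Prob(X\in dx)-\Prob(Y\in dx)|$. We write $\widehat g(\tau)=\int e^{\ii\tau x}g(x)\,dx$.

Consider a Poisson process with finite non-atomic control $\nu$, and a bounded symmetric kernel $h$ with $\int h(z,\cdot)\,d\nu=0$ for all $z$. The sum of $h$ over ordered pairs of distinct points of the process is the double Wiener--It\^o integral $I_2(h)$, and it is centered. We use two known results.

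The first is the \emph{diagram formula} (\cite[Section 3]{LPST14}; see also \cite[Corollary 7.4.1]{PT11}). Take a partition of $\{1,\dots,p\}\times\{1,2\}$. It defines a multigraph whose vertices are the blocks, and whose $i$-th edge joins the blocks of $(i,1)$ and $(i,2)$. For $p\ge2$, the $p$-th cumulant of $I_2(h)$ equals
\begin{equation}\label{eq:diagram}
\sum\int\prod_{\text{edges }\{l,l'\}}h(z_l,z_{l'})\prod_{\text{vertices }l}\nu(dz_l),
\end{equation}
where the sum runs over the partitions whose multigraph is connected, has no loops and has all degrees at least two.

The second is the \emph{fourth moment bound} \cite[Theorem 1.2]{DVZ18}: if $I_2(h)$ has variance one and fourth cumulant $\kappa_4$, then
\begin{equation}\label{eq:fourth}
d_W(I_2(h),Z)\le3\sqrt{\kappa_4}.
\end{equation}

\subsection{Toroidal needlets}\label{sub:needlets}
The window $b$ is smooth, nonnegative, supported in $[B^{-1},B]$ and not identically zero. Following \cite{NPW06,BD16}, the needlets are the real functions
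\[
\psi_{j,k}(\theta)=(2\pi)^{-q}\sqrt{\lambda_{j,k}}\sum_{n\in\Z^q}b(B^{-j}|n|)e^{\ii\langle n,\theta-\xi_{j,k}\rangle},
\]
where the cubature rule $(\xi_{j,k},\lambda_{j,k})_{k\le K_j}$ is exact for frequencies $|n|\le2B^{j+1}$. With $G$ as in Corollary \ref{cor:L2}, exactness and Poisson summation give
\[
\sum_k\psi_{j,k}(\theta)\psi_{j,k}(\theta')=(2\pi)^{-q}\sum_nb^2(B^{-j}|n|)e^{\ii\langle n,\theta-\theta'\rangle}=B^{jq}G_j\big(B^j(\theta-\theta')\big),
\]
where $G_j(x)=\sum_{n\in\Z^q}G(x+2\pi B^jn)$.

We transport points, cells and measures by $x=B^j\theta$ to the torus $\X=(\R/2\pi B^j\Z)^q$, and write $\mu$ for the image of $\mu_t$. This does not affect $S_p$, $\Delta$ or flatness. Norms of $f$ and $f_j$ always refer to $\Tq$. We abbreviate $S_p=S_p(\mu)$.

Give the sign $\varepsilon_x=1$ to the points of the first sample and $\varepsilon_x=-1$ to those of the second. Expanding \eqref{eq:U} yields
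\begin{equation}\label{eq:V}
U_j(t)=B^{jq}V,\qquad V=\sum_{x\ne y}\varepsilon_x\varepsilon_yG_j(x-y).
\end{equation}
Thus $V$ is a double integral as in Subsection \ref{sub:poisson}, with $\nu=\mu\otimes(\delta_1+\delta_{-1})$. From now on,
\[
\sigma^2=\Var V,\qquad F=\Ut=V/\sigma,\qquad \chi(u)=\E e^{\ii uV},
\]
and $\kappa_p$ is the $p$-th cumulant of $F$.

The function $G$ is an even Schwartz function with $G(0)>0>\partial_1^2G(0)$. Consequently, for every $A$, each derivative of $G_j$ is $O((1+\dist(x,0))^{-A})$ on $\X$, uniformly in $j$, and it converges locally uniformly to the same derivative of $G$. We can therefore fix $\ell_0\in(0,1]$, $c_0>0$ and $j_0\ge1$ such that
\begin{equation}\label{eq:local}
G_j\ge c_0\quad\text{and}\quad-\partial_1^2G_j\ge c_0\qquad\text{on }[-3\ell_0,3\ell_0]^q,\quad j\ge j_0.
\end{equation}

\subsection{Separated families of cells}
In $\X$, the cells have a common side $\ell\in[\ell_0/2,\ell_0]$. Let $3Q$ be the cube concentric with $Q$ of side $3\ell$, and set
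\[
\omega(Q,Q')=\sup\big\{(|G_j|+|\partial_1^2G_j|)(x-y):x\in3Q,\ y\in3Q'\big\}.
\]
This array is symmetric. By the decay of $G_j$, for every cell $Q$ and all $h\ge0$, $A>0$,
\begin{equation}\label{eq:rows}
\sum_{Q':\,\dist(Q,Q')\ge h}\omega(Q,Q')\le C_A(1+h)^{-A}.
\end{equation}
Since $G_j$ is bounded, the Cauchy--Schwarz inequality gives, for finite measures $\rho$ and $\rho'$,
\begin{equation}\label{eq:schur}
\sum_{\dist(Q,Q')\ge h}\int_{Q\times Q'}(|G_j|+G_j^2)(x-y)\,\rho(dx)\rho'(dy)\le C_A(1+h)^{-A}\sqrt{S_2(\rho)S_2(\rho')}.
\end{equation}

A family of cells is \emph{$h$-separated} if its members are at mutual distance at least $h$. For $h\ge1$, greedy coloring splits the cells into at most $Ch^q$ such families. Hence every $\rho$ has a restriction $\rho'$ to an $h$-separated family with
\begin{equation}\label{eq:color}
S_2(\rho')\ge ch^{-q}S_2(\rho).
\end{equation}
Finally, by \eqref{eq:rows} we can fix $h_0\ge1$ such that, for every member $Q$ of any $h_0$-separated family $\mathcal F$,
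\begin{equation}\label{eq:dominance}
\sum_{Q'\in\mathcal F\setminus\{Q\}}\omega(Q,Q')\le c_0/2.
\end{equation}

\section{Proofs of the main results}\label{sec:proofs}
\noindent Three results of Section \ref{sec:aux} are used here. Lemma \ref{lem:cumulants} estimates the cumulants, Lemma \ref{lem:low} expands the characteristic function at low frequencies, and Proposition \ref{prop:decay} bounds it at all other frequencies.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (i).} The upper bound follows from \eqref{eq:fourth} and \eqref{eq:small} if $\Delta\le1$, and from $d_W(F,Z)\le2$ otherwise.

For the lower bound, suppose first that $\Delta$ is small. Lemma \ref{lem:low} with $r=9$, together with \eqref{eq:small}, gives
\[
|\E e^{\ii\tau F}-\widehat g_4(\tau)|\le C\Delta^{5/4},\qquad|\tau|\le\Delta^{-1/40}.
\]
Let $h(x)=e^{-x^2/2}=\int e^{\ii\tau x}\varphi(\tau)\,d\tau$. Integrate the last estimate against $\varphi(\tau)$ and against $\ii\tau\varphi(\tau)$. The remaining frequencies contribute $O(\Delta^{5/4})$, by the decay of $\varphi$. By parity,
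\[
\E h(F)-\E h(Z)=c_1\beta_4+O(\Delta^{5/4}),\qquad \E h'(F)-\E h'(Z)=c_1\beta_3+O(\Delta^{5/4}),
\]
where $c_1=\int\tau^4e^{-\tau^2/2}\varphi(\tau)\,d\tau>0$. Both $h$ and $h'$ are bounded, Lipschitz and of bounded variation, so both left-hand sides are $O(\dd(F,Z))$. By \eqref{eq:cumlower}, $\beta_3+\beta_4=\kappa_3/6+\kappa_4/24\ge c\Delta$. Hence there is $\delta>0$ such that $\dd(F,Z)\ge c\Delta$ whenever $\Delta\le\delta$.

It remains to exclude a sequence of triples $(f,j,R_t)$ with $\Delta>\delta$ and $\dd(F,Z)\to0$. Along such a sequence $F\to Z$ in law, and $\E|F|\to\E|Z|$ because $\E F^2=1$. By \eqref{eq:V}, \eqref{eq:schur} and $\sigma^2\asymp S_2$, we have $\E|F|\le C\sqrt{S_2}$. Thus $S_2$ stays away from zero. By \eqref{eq:cumupper}, each cumulant of $F$, and hence each moment, is then bounded along the sequence. The moments therefore converge to those of $Z$, and $\kappa_3+\kappa_4\to0$. This contradicts \eqref{eq:cumlower}.

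\smallskip
\emph{Part (ii).} By \eqref{eq:small}, each moment of $F$ and each $\beta_p$ is bounded when $\Delta\le1$. In proving \eqref{eq:edgeworth} we may therefore assume that $\Delta$ is smaller than any given constant, and then the same is true of $\Delta(\rho)$. Put $s=\sqrt{S_2}$ and $s_*=\sqrt{S_2(\rho)}$, so that
\[
\sigma\asymp s\ge\Delta^{-1/2},\qquad cs^\gamma\le s_*\le s.
\]
We claim that for each $A\ge1$ there is an event $E$ such that
\begin{equation}\label{eq:global}
\Prob(E^c)\le Ce^{-cs^\gamma},\qquad\big|\E[e^{\ii\tau F}\mathbf 1_E]\big|\le C|\tau|^{-A}\quad(|\tau|\ge1).
\end{equation}
We use Proposition \ref{prop:decay} with the exponent $A'=2A/\gamma$. Let $E$ be the event that its part (iii) provides for $\rho$. Write $u=\tau/\sigma$, so that $|u|s\asymp|\tau|$.
\begin{itemize}
\item If $|u|\le s^{-\gamma/2}$, part (i) of the proposition, applied to $\mu$, gives $|\chi(u)|\le C|\tau|^{-A}$.
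\item If $s^{-\gamma/2}<|u|\le s_*$, then $|u|s_*\ge c|u|s^\gamma\ge c(|u|s)^{\gamma/2}$. Part (ii), applied to $\rho$, gives $|\chi(u)|\le C|\tau|^{-A}$.
\item If $|u|>s_*$, then $|\tau|\le C|u|^{1+1/\gamma}\le C|u|^{2/\gamma}$. Part (iii) gives the second bound in \eqref{eq:global} directly.
\end{itemize}
In the first two cases $|\tau|\le Cs^2$, so inserting $\mathbf 1_E$ costs at most $\Prob(E^c)\le C|\tau|^{-A}$. This proves \eqref{eq:global}.

Let $n\ge r$ be an integer and take $A=5n+1$. By \eqref{eq:global}, the measure $\Prob(F\in\cdot\,,E)$ has a density $p_E\in L^2(\R)$. For $|\tau|\le\Delta^{-1/40}$, Lemma \ref{lem:low} and the bound on $\Prob(E^c)$ give $|\widehat p_E-\widehat g_n|\le C\Delta^{(n+1)/8}$. For larger $|\tau|$, both transforms are $O(|\tau|^{-A})$. Plancherel's theorem yields
\[
\norm{p_E-g_n}_2\le C\Delta^{n/8}.
\]
For $M\ge1$, use the Cauchy--Schwarz inequality on $[-M,M]$ and moments of order $w+1$ outside. This gives
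\[
\int(1+|x|)^w|p_E-g_n|\,dx\le CM^{w+1}\Delta^{n/8}+CM^{-1}.
\]
Also $\E[(1+|F|)^w\mathbf 1_{E^c}]\le C\Prob(E^c)^{1/2}$, which is $O(\Delta^k)$ for every $k$. Choosing $M=\Delta^{-n/(8w+16)}$, we obtain
\[
\int(1+|x|)^w|\Prob(F\in dx)-g_n(x)\,dx|\le C\Delta^{n/(8w+16)}.
\]
Take $n=(2w+4)(r+1)$. By \eqref{eq:small}, $\int(1+|x|)^w|g_n-g_r|\,dx\le C\Delta^{(r+1)/4}$, and \eqref{eq:edgeworth} follows.

With $r=3$ and $w=1$, and since $\beta_3=O(\Delta)$, we get $\dd(F,Z)\le C\Delta$ for $\Delta\le1$. Together with $\dd(F,Z)\le2$ and part (i), this proves \eqref{eq:exact}.

\smallskip
\emph{Part (iii).} We work on $\Tq$ and write $D=B^{jq}$. In case (c), take $\rho=\vartheta R_tf_j\,d\theta$.

For (a) and (b), let $\lambda=\frac12(2\pi)^{-q}$ and $\Gamma=\{f\ge\lambda\}$. Then $\int_\Gamma f\ge1/2$. Hence $\eta:=\lambda|\Gamma|$ is positive, and $\eta\ge\lambda/(4\norm f_2^2)$ if $f\in L^2$. The set $\Gamma$ fills a proportion $2\eta$ of the torus, so at least a proportion $\eta$ of the cells satisfy $|\Gamma\cap Q|\ge\eta|Q|$. Let $\rho$ be the restriction of $\lambda R_t\mathbf 1_\Gamma\,d\theta$ to these cells. Then $\rho\le\mu_t$, the measure $\rho$ is $\eta^{-1}$-flat, and, with constants depending on $\eta$,
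\[
S_2(\rho)\asymp R_t^2/D,\qquad\Delta(\rho)\asymp D^{-1/2}+S_2(\rho)^{-1}.
\]
In case (a), $S_2\le C\norm f_2^2R_t^2/D$. In case (b), $S_2^\gamma\le R_t^{2\gamma}\le R_t^2/D$. In both cases $S_2(\rho)\ge cS_2^\gamma$, and therefore $S_2(\rho)^{-1}\le C\Delta^\gamma$. Finally, H\"older's inequality gives $S_2\le CD^{1/3}S_3^{2/3}$, so that $D^{-1/2}\le D^{-\gamma/2}\le C\Delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L2}]
Since $(2\pi)^{-q/2}\le\norm{f_j}_2\le\norm f_2$, the first claim follows from Theorem \ref{thm:main} and \eqref{eq:Delta}. Next,
\[
cB^{-jq/2}\le S_3S_2^{-3/2}\le S_2^{-1/2}\max_Q\mu_t(Q)\le C\max_Q\norm{f\mathbf 1_Q}_2.
\]
The right-hand side tends to zero as $j\to\infty$, which proves the second claim.

Let $f\in L^3$ and $D=B^{jq}$. For $p=2,4$, dominated convergence and the continuity of translations in $L^2$ give
\begin{align*}
\iint G_j(x-y)^p\,\mu(dx)\mu(dy)&=\frac{R_t^2}D\int_\X G_j(x)^p\int_{\Tq}f(\theta)f(\theta+B^{-j}x)\,d\theta\,dx\\
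&\sim R_t^2D^{-1}\norm G_p^p\norm f_2^2.
\end{align*}
In the same way, by the continuity of translations in $L^3$,
\[
\iiint G_j(x-y)G_j(y-z)G_j(z-x)\,d\mu^{\otimes3}\sim R_t^3D^{-2}(G*G*G)(0)\norm f_3^3.
\]
Insert these relations in \eqref{eq:k23} and \eqref{eq:k4}. By \eqref{eq:graph}, the last two terms of \eqref{eq:k4} contribute $O((S_3+S_4)/S_2^2)=O(\Delta^{4/3})$ to $\kappa_4$. Hence $\beta_p=\beta_p^*+o(\Delta)$ for $p=3,4$. By \eqref{eq:edgeworth} with $r=4$, the law of $F$ differs from $(1+\beta_3^*H_3+\beta_4^*H_4)\varphi\,dx$ by $o(\Delta)$ in total variation with weight $1+|x|$.

Recall that $(H_p\varphi)'=-H_{p+1}\varphi$, and that $d_W$ is the $L^1$ distance between distribution functions. The three formulas follow, with additive errors $o(\Delta)$. Each of their right-hand sides is a norm of $(\beta_3^*,\beta_4^*)$, hence of order $\Delta$, so these errors are negligible.
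\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
Since $(1+|n|)^{-\alpha}$ is proportional to $\int_0^\infty v^{\alpha-1}e^{-v(1+|n|)}dv$, the radial density is a positive multiple of $\int_0^\infty v^{\alpha-1}e^{-v}P_v\,dv$. Here $P_v$ is the periodized Poisson kernel
\[
P_v(\theta)=\sum_ne^{-v|n|}e^{\ii\langle n,\theta\rangle}=c_q\sum_n\frac v{(v^2+|\theta+2\pi n|^2)^{(q+1)/2}}.
\]
On $[-\pi,\pi]^q$, we have $P_v(\theta)\asymp v(v+|\theta|)^{-q-1}$ for $v\le1$, and $P_v\asymp1$ for $v\ge1$. Thus
\[
f(\theta)\asymp1+\int_0^1v^\alpha(v+|\theta|)^{-q-1}\,dv.
\]
If $\alpha\ge q$, the singularity is at most logarithmic, so $f\in L^3$ and Corollary \ref{cor:L2} applies. If $\alpha<q$, then $f\asymp|\theta|^{\alpha-q}$ and $f_j\asymp(|\theta|+B^{-j})^{\alpha-q}$. Case (c) of Theorem \ref{thm:main}(iii) then applies, and for $p>1$,
\[
\norm{f_j}_p^p\asymp\begin{cases}1,&a>1-1/p,\\ J,&a=1-1/p,\\ D^{p(1-a)-1},&a<1-1/p.\end{cases}
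\]
In the product model, $f$ and $f_j$ are tensor powers of their one-dimensional versions, so the same conclusions hold with the stated $a$ and $J$. It remains to insert $p=2,3$ in \eqref{eq:Delta}. For $a<1/2$, the first term of \eqref{eq:Delta} is of order one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
We construct bounded functions $\phi_n\ge0$ on $\Tq$, levels $j_n$ and numbers $r_n$ by induction, starting from $r_0=1$. For a large level $j$, put
\[
r_n=\frac{B^{jq/2}}{n^2\,(1+\norm{\phi_1+\dots+\phi_{n-1}}_2)}.
\]
Choose $n$ cells that are $n$-separated in $\X$. Let $\mu_n=r_n\phi_n\,d\theta$ spread the mass $n^{-1/4}$ uniformly over a subcube of each of them, of relative side $1/n$. For $1\le p\le2$ we have $\norm{\phi_n}_p\le C_nB^{jq(1/2-1/p)}$, with $C_n$ independent of $j$. We may thus take $j=j_n\ge n$ so large that
\[
r_n\ge\max(n,r_{n-1}),\qquad\norm{\phi_n}_{2-1/n}\le2^{-n},\qquad\norm{\phi_n}_1\le2^{-n}/r_{n-1}.
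\]
Then $\phi=\sum_n\phi_n$ belongs to every $L^p$ with $p<2$. Take $f=\phi/\norm\phi_1$, $j=j_n$ and $R_t=r_n\norm\phi_1$.

Write $\mu=\mu_n+\nu_n$. By Minkowski's inequality,
\[
S_2(\nu_n)^{1/2}\le Cr_nB^{-jq/2}\Big\|\sum_{i<n}\phi_i\Big\|_2+r_n\sum_{i>n}\norm{\phi_i}_1\le Cn^{-2}.
\]
Since $S_2(\mu_n)=n^{1/2}$ and $S_3(\mu_n)=n^{1/4}$, it follows that $\Delta\sim2n^{-1/2}$ and $\sigma\asymp n^{1/4}$.

Realize each sample as a superposition of independent processes with controls $\mu_n$ and $\nu_n$. Let $V'$ be the sum of $\varepsilon_x\varepsilon_yG_j(0)$ over the ordered pairs of distinct $\mu_n$-points that share a cell. For these pairs $|G_j(x-y)-G_j(0)|\le C/n$. The variance formula for double integrals and \eqref{eq:schur} give
\[
\E(V-V')^2\le Cn^{-2}S_2(\mu_n)+C\sqrt{S_2(\mu)S_2(\nu_n)}\longrightarrow0.
\]
As $V'\in G_j(0)\Z$, the $1$-Lipschitz function $h(x)=\dist(x,\sigma^{-1}G_j(0)\Z)$ satisfies $\E h(F)=o(1/\sigma)$. On the other hand, $\E h(Z)\ge c/\sigma$. Hence $d_W(F,Z)\ge c\sqrt\Delta$ for large $n$. The reverse bound is in Theorem \ref{thm:main}(i).
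\end{proof}

\section{Auxiliary results}\label{sec:aux}
\noindent The first two lemmas hold for every density, with constants that do not depend on it.

\begin{lemma}\label{lem:cumulants}
One has
\begin{gather}
\sigma^2\asymp S_2,\qquad\kappa_3\asymp S_3/S_2^{3/2},\qquad\kappa_4\asymp(S_2+S_4)/S_2^2,\label{eq:cumlower}\\
|\kappa_p|\le(Cp^2)^p\,(S_2+S_p)/S_2^{p/2}\qquad(p\ge3).\label{eq:cumupper}
\end{gather}
If $\Delta\le1$, then for all $p\ge3$,
\begin{equation}\label{eq:small}
\kappa_3+\kappa_4\le C\Delta,\qquad|\kappa_p|\le(Cp^2)^p\Delta^{p/4},\qquad|\beta_p|\le C_p\Delta^{p/4}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:diagram} to $V$. A multigraph with $p$ edges that occurs there has $v$ vertices, where $2\le v\le p$. Summation over the signs gives the factor $2^v$ if all degrees are even, and zero otherwise.

To bound the spatial integral, fix a spanning tree and assign cells $Q_1,\dots,Q_v$ to the vertices. Bound the tree edges by $\omega$ and the other edges by $\norm{G_j}_\infty$, and use $\prod_l\mu(Q_l)\le v^{-1}\sum_l\mu(Q_l)^v$. In the $l$-th term, root the tree at $l$ and sum over the other cells, leaves first, using \eqref{eq:rows}. This gives
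\begin{equation}\label{eq:graph}
\int\prod_{\text{edges }\{l,l'\}}|G_j(x_l-x_{l'})|\,d\mu^{\otimes v}\le C^pS_v\le C^p(S_2+S_p).
\end{equation}
There are at most $(2p)^{2p}$ partitions, so $\sigma^p|\kappa_p|\le(Cp^2)^p(S_2+S_p)$.

Let $T$ be the operator on $L^2(\mu)$ with kernel $G_j(x-y)$. For $p=2$ and $p=3$, the only multigraphs with even degrees are the double edge and the triangle. For $p=4$, they are the quadruple edge, two double edges with one common vertex, and the four-cycle. Counting the partitions gives
\begin{gather}
\sigma^2=8\tr T^2,\qquad\sigma^3\kappa_3=64\tr T^3,\label{eq:k23}\\
\sigma^4\kappa_4=32\iint G_j(x-y)^4\,d\mu^{\otimes2}+384\int(G_j^2*\mu)^2\,d\mu+768\tr T^4.\label{eq:k4}
\end{gather}
The operator $T$ is positive semidefinite, because $G_j$ has nonnegative Fourier coefficients. The functions $e_Q=\mu(Q)^{-1/2}\mathbf 1_Q$, for $\mu(Q)>0$, are orthonormal. By Jensen's inequality and \eqref{eq:local},
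\[
\tr T^p\ge\sum_Q\langle Te_Q,e_Q\rangle^p\ge c_0^pS_p.
\]
The first integral in \eqref{eq:k4} is at least $c_0^4S_2$, again by \eqref{eq:local}. Together with \eqref{eq:graph}, this proves \eqref{eq:cumlower} and \eqref{eq:cumupper}.

Let $\Delta\le1$. For $p\ge4$, the inequality $S_p\le S_3^{p/3}$ gives
\[
(S_2+S_p)/S_2^{p/2}\le\Delta^{p/2-1}+\Delta^{p/3}\le2\Delta^{p/4}.
\]
Also $\kappa_3\le C\Delta$. This proves the first two bounds in \eqref{eq:small}. The third follows from the identity of formal power series
\begin{equation}\label{eq:formal}
\sum_{p\ge0}\beta_pz^p=\exp\Big(\sum_{p\ge3}\kappa_pz^p/p!\Big),
\end{equation}
which also shows that $\beta_0=1$, $\beta_1=\beta_2=0$, $\beta_3=\kappa_3/6$ and $\beta_4=\kappa_4/24$.
\end{proof}

\begin{lemma}\label{lem:low}
For each $r\ge0$ there are $\delta_r,C_r>0$ such that, if $\Delta\le\delta_r$, then
\[
|\E e^{\ii\tau F}-\widehat g_r(\tau)|\le C_r\Delta^{(r+1)/8}\qquad\text{for }|\tau|\le\Delta^{-1/40}.
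\]
\end{lemma}

\begin{proof}
Put $\epsilon=\Delta^{1/4}$. For small $\Delta$, choose an even integer $n\ge r$ in $[\epsilon^{-1/4},2\epsilon^{-1/4}]$, and set $P(z)=\sum_{p=3}^n\kappa_pz^p/p!$. By \eqref{eq:small}, $|\kappa_p|/p!\le(Cp\epsilon)^p$. Hence $|P|\le1$ on the disc $|z|\le\epsilon^{-1/2}$, once $\Delta$ is small.

Write $e^{z^2/2+P(z)}=\sum_pm_pz^p$. Then $m_p=\E F^p/p!$ for $p\le n$. Cauchy's estimate on $|z|=\sqrt n$ gives $|m_p|\le e^{1+n/2}n^{-p/2}$ for all $p$. For $|\tau|\le\sqrt n/e$, Taylor's formula therefore yields
\[
\big|\E e^{\ii\tau F}-e^{-\tau^2/2+P(\ii\tau)}\big|\le m_n|\tau|^n+\sum_{p\ge n}|m_p||\tau|^p\le Ce^{-n/2}.
\]
By \eqref{eq:formal} and Cauchy's estimate on $|z|=\epsilon^{-1/2}$, in the same range,
\[
\Big|e^{P(\ii\tau)}-\sum_{p\le r}\beta_p(\ii\tau)^p\Big|\le C(|\tau|\epsilon^{1/2})^{r+1}.
\]
Now $\widehat g_r(\tau)=e^{-\tau^2/2}\sum_{p\le r}\beta_p(\ii\tau)^p$, and $\sqrt n/e\ge\Delta^{-1/32}/e\ge\Delta^{-1/40}$ for small $\Delta$. The claim follows.
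\end{proof}

We turn to higher frequencies. For a finite measure $\rho$, let $\zeta_\rho$ be the difference of two independent Poisson random measures with control $\rho$. For bounded real $g$,
\begin{equation}\label{eq:cf}
\E\exp\Big(\ii\int g\,d\zeta_\rho\Big)=\exp\Big(-2\int(1-\cos g)\,d\rho\Big).
\end{equation}
For independent $\zeta_\rho$ and $\zeta'_{\rho'}$, define
\[
W(\zeta_\rho,\zeta'_{\rho'})=\iint G_j(x-y)\,\zeta_\rho(dx)\zeta'_{\rho'}(dy),\qquad\Psi(u;\rho,\rho')=\E e^{2\ii uW(\zeta_\rho,\zeta'_{\rho'})},
\]
and put $\Psi(u;\rho)=\Psi(u;\rho,\rho)$. Conditioning on either random measure and using \eqref{eq:cf} shows that \emph{$\Psi$ is positive and nonincreasing in each of $\rho$ and $\rho'$}. To bound $\Psi$ from above, we may thus delete cells, or multiply the measure on a cell by a constant smaller than one. Both operations preserve $\Lambda$-flatness. In statements about $\Lambda$-flat measures, constants may depend on $\Lambda$.

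\begin{lemma}\label{lem:decouple}
If $\rho\le\mu/2$, then $|\chi(u)|^2\le\Psi(u;\rho)$ for all $u$.
\end{lemma}

\begin{proof}
Split the signed sample into independent copies $\zeta,\zeta'$ of $\zeta_{\mu/2}$. With $V(\cdot)$ denoting the sum \eqref{eq:V} for a given signed configuration, $V=V(\zeta)+V(\zeta')+2W(\zeta,\zeta')$. Condition on $\zeta'$ and apply the Cauchy--Schwarz inequality. If $\zeta_1,\zeta_2$ are further independent copies of $\zeta$, this gives
\[
|\chi(u)|^2\le\E\big[e^{\ii u(V(\zeta_1)-V(\zeta_2))}e^{2\ii uW(\zeta_1-\zeta_2,\zeta')}\big].
\]
Given $\zeta_1$ and $\zeta_2$, the second factor has a positive expectation, by \eqref{eq:cf}. We may therefore replace the first factor by its modulus. Since $\zeta_1-\zeta_2$ has the law of $\zeta_\mu$, the result is $\Psi(u;\mu,\mu/2)\le\Psi(u;\rho)$.
\end{proof}

The next lemma provides a Cram\'er-type condition for flat measures.

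\begin{lemma}\label{lem:sublevel}
Let $P$ be a probability measure on a cell $Q$ with density at most $\Lambda/|Q|$. If $g$ is real and smooth, and $|\partial_1^2g|\ge\lambda>0$ on $Q$, then $\int(1-\cos g)\,dP\ge c\min(1,\lambda^2)$.
\end{lemma}

\begin{proof}
Restrict $g$ to a segment of $Q$ parallel to the first axis, of length $\ell\le1$. Let $\eta>0$ and $0<\epsilon\le1$. The derivative $g'$ is monotone, and $\{|g'|\le\eta\}$ has length at most $2\eta/\lambda$. The complement consists of at most two intervals. On each such interval $I$, the image of Lebesgue measure under $g$ has a density $p\le1/\eta$ that is monotone on $g(I)$. Hence $\sum_np(z+2\pi n)\le1/\eta+|I|/(2\pi)$ for all $z$. It follows that $\{\dist(g,2\pi\Z)\le\epsilon\}$ meets the segment in a set of length at most
\[
2\eta/\lambda+4\epsilon/\eta+\epsilon.
\]
Take $\eta=\sqrt{\epsilon\lambda}$ and $\epsilon=c\min(1,\lambda)$, with $c$ so small that this length is at most $\ell/(2\Lambda)$. By Fubini's theorem, $P(\dist(g,2\pi\Z)\le\epsilon)\le1/2$. Outside this set, $1-\cos g\ge\epsilon^2/4$.
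\end{proof}

We now give two bounds for $\Psi$. The first is effective when many cells contribute to $S_2(\rho)$, and the second when a few cells carry a large mass.

\begin{lemma}\label{lem:many}
There is $u_0\in(0,1]$ with the following property. Let $s^2=S_2(\rho)$ and $m\ge\max_Q\rho(Q)$. Suppose that $|u|\le u_0$ or that $\rho$ is $\Lambda$-flat. Then, for all $h\ge1$ and $A>0$,
\[
\Psi(u;\rho)\le\exp\big\{-ch^{-q}s^2\min(u^2,(1+m)^{-2})\big\}+C_A|u|s\,h^{-A}.
\]
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Suppose first that $\rho$ is carried by one cell and has mass $v$. We show that
\begin{equation}\label{eq:onecell}
1-\Psi(u;\rho)=\E(1-\cos2uW)\ge c\min(1,v^2,u^2v^2).
\end{equation}
By \eqref{eq:local}, $\E W^2=4\iint G_j(x-y)^2\,d\rho^{\otimes2}\ge4c_0^2v^2$. Given the positions of the points, the signs are independent and symmetric, so each monomial in them has mean $0$ or $1$. Hence
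\[
\E W^4\le\norm{G_j}_\infty^4\big(\E\zeta_\rho(\X)^4\big)^2=\norm{G_j}_\infty^4(2v+12v^2)^2.
\]
Since $1-\cos z\ge z^2/2-z^4/24$, there is $u_0\in(0,1]$ such that $1-\Psi\ge cu^2v^2$ whenever $|u|(1+v)\le2u_0$. For $|u|\le u_0$, lowering the mass to $\min(v,u_0/|u|)$ gives \eqref{eq:onecell}.

For $|u|>u_0$ and flat $\rho$, lower the mass to $v'=\min(v,1)$. With probability $(2v'e^{-2v'})^2$, each of the two signed measures consists of exactly one point. On this event $W=\pm G_j(x-y)$, where $x$ and $y$ are independent with law $\rho/v$. Lemma \ref{lem:sublevel} with $\lambda=2u_0c_0$ gives \eqref{eq:onecell} again.

For general $\rho$, pass to the restriction $\rho'$ in \eqref{eq:color}. Write $W=W_0+W_1$, where $W_0$ collects the pairs that lie in a common cell. By \eqref{eq:schur}, $\E W_1^2\le C_As^2h^{-2A}$, so dropping $W_1$ changes $\Psi(u;\rho')$ by at most $C_A|u|sh^{-A}$. The contributions of different cells to $W_0$ are independent. Apply \eqref{eq:onecell} to each of them, and use $\min(1,v^2,u^2v^2)\ge v^2\min(u^2,(1+m)^{-2})$ for $v\le m$.
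\end{proof}

\begin{lemma}\label{lem:heavy}
Suppose that $\rho$ gives mass at least $m\ge1$ to each member of an $h_0$-separated family $Q_1,\dots,Q_L$. Then
\[
\Psi(u;\rho)\le C_L\big((|u|m)^{-1}+|u|^{1/2}\big)^L\qquad(0<|u|\le1).
\]
If $\rho$ is $\Lambda$-flat, then also $\Psi(u;\rho)\le C_L\big((|u|m)^{-1}+m^{-1/2}\big)^L$ for all $u\ne0$.
\end{lemma}

\begin{proof}
We may assume that $\rho=m\sum_iP_i$, where $P_i$ is a probability measure on $Q_i$. By \eqref{eq:cf} and Jensen's inequality,
\[
\Psi(u;\rho)\le\int\E\exp\Big(-2m\sum_i\big[1-\cos\big(2u(G_j*\zeta_\rho)(x_i)\big)\big]\Big)\prod_iP_i(dx_i).
\]
Let $X_1,\dots,X_L$ be independent of each other and of $\zeta_\rho$, each distributed as the difference of two independent Poisson variables with mean $m$. The exponential above is the conditional expectation of $\exp(\ii\int g\,d\zeta_\rho)$ given $\zeta_\rho$, where
\[
g(y)=2u\sum_iX_iG_j(x_i-y).
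\]
Integrating over $\zeta_\rho$ first, we obtain
\begin{equation}\label{eq:frozen}
\Psi(u;\rho)\le\sup_{x_i\in Q_i}\E\exp\Big(-2\int(1-\cos g)\,d\rho\Big).
\end{equation}
Let $Y=\max_i|X_i|$, attained at the index $l$. By \eqref{eq:local} and \eqref{eq:dominance}, on $Q_l$,
\[
c_0|u|Y\le|g|\le C|u|Y,\qquad|\partial_1^2g|\ge c_0|u|Y.
\]
Hence, for a small constant $c_2$, the integral in \eqref{eq:frozen} is at least $cmu^2Y^2$ on the event $\{|u|Y\le c_2\}$. Fourier inversion gives $\max_n\Prob(X_1=n)\le Cm^{-1/2}$. The contribution of this event to \eqref{eq:frozen} is therefore at most
\[
\Big(Cm^{-1/2}\sum_{n\in\Z}e^{-cmu^2n^2/L}\Big)^L\le C_L\big(m^{-1/2}+(|u|m)^{-1}\big)^L.
\]
If $\rho$ is flat, Lemma \ref{lem:sublevel} shows that the integral in \eqref{eq:frozen} is at least $cm$ on the complementary event. This proves the second claim.

Without flatness, use $\E X_1^{2L}\le C_Lm^L$ to get $\Prob(|u|Y>c_2)\le C_L(u^2m)^L$. Since $m^{-1/2}\le|u|+(|u|m)^{-1}$, this gives
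\[
\Psi(u;\rho)\le C_L\big((|u|m)^{-1}+|u|+u^2m\big)^L.
\]
For $|u|\le1$, the hypothesis remains true with $\min(m,|u|^{-3/2})$ in place of $m$. This substitution proves the first claim.
\end{proof}

These lemmas combine into the estimate on which Theorem \ref{thm:main}(ii) rests.

\begin{proposition}\label{prop:decay}
Fix $A\ge1$, $\gamma\in(0,1]$ and $\Lambda\ge1$. There are $\delta,c,C>0$ such that the following holds for every $\rho\le\mu$ with $\Delta(\rho)\le\delta$, where $s=\sqrt{S_2(\rho)}$.
\begin{enumerate}[(i)]
\item $|\chi(u)|\le C(|u|s)^{-A}$ for $0<|u|\le s^{-\gamma}$.
\item If $\rho$ is $\Lambda$-flat, the same bound holds for $0<|u|\le s$.
\item If $\rho$ is $\Lambda$-flat, then, on a suitable probability space carrying the samples, there is an event $E$ with $\Prob(E^c)\le Ce^{-cs}$ and $|\E[e^{\ii uV}\mathbf 1_E]|\le C|u|^{-A}$ for all $u\ne0$.
\end{enumerate}
\end{proposition}

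\begin{proof}
Fix an integer $L\ge16A/\gamma$. By \eqref{eq:color}, the measure $\rho/2$ has a restriction $\rho'$ to an $h_0$-separated family with $S_2(\rho')\ge cs^2$. Moreover,
\begin{equation}\label{eq:max}
s\ge\delta^{-1/2}\ge1,\qquad\max_Q\rho'(Q)\le S_3(\rho)^{1/3}\le\delta^{1/3}s.
\end{equation}

\emph{Parts (i) and (ii).} Put $\tau=|u|s$. As $|\chi|\le1$, we may assume that $\tau$ exceeds a large constant. In both parts $s\ge\tau^{1/2}$, and in part (i) we also have $|u|\le\tau^{-\gamma}\le u_0$. Let $m$ be the $L$-th largest cell mass of $\rho'$, and obtain $\rho''$ from $\rho'$ by deleting the $L$ heaviest cells. By \eqref{eq:max}, $S_2(\rho'')\asymp s^2$ if $\delta$ is small.

Suppose that $1+m\le s\tau^{-1/8}$. Lemmas \ref{lem:decouple} and \ref{lem:many}, applied to $\rho''$ with $h=\tau^{1/(8q)}$, give for every $A'$
\[
|\chi(u)|^2\le\exp(-c\tau^{1/8})+C_{A'}\tau^{1-A'/(8q)}.
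\]
For large $A'$, this is at most $C\tau^{-2A}$.

Suppose instead that $1+m>s\tau^{-1/8}$. Then $m\ge\frac12s\tau^{-1/8}\ge\frac12\tau^{3/8}\ge1$, and $|u|m\ge\frac12\tau^{7/8}$. Apply Lemmas \ref{lem:decouple} and \ref{lem:heavy} to the $L$ heaviest cells of $\rho'$. They bound $|\chi(u)|^2$ by $C(\tau^{-7/8}+\tau^{-\gamma/2})^L$ in part (i), and by $C(\tau^{-7/8}+\tau^{-3/16})^L$ in part (ii). Both bounds are at most $C\tau^{-2A}$.

\smallskip
\emph{Part (iii).} Realize each sample as a superposition of independent processes with controls $\rho'$ and $\mu-\rho'$. Generate the $\rho'$-points by first drawing their numbers in each cell, and then listing independent positions with law $\rho'|_Q/\rho'(Q)$. Call a cell \emph{occupied} if it contains $\rho'$-points of both signs. A cell of $\rho'$-mass $v$ fails to be occupied with probability
\[
1-(1-e^{-v})^2\le\exp\big(-cv^2/(1+v)\big).
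\]
By \eqref{eq:max}, for small $\delta$ the cells of $\rho'$ can be divided into $L$ groups, in each of which $\sum\rho'(Q)^2\ge cs^2$. Let $E$ be the event that each group contains an occupied cell. It depends only on the numbers of points, and
\[
\Prob(E^c)\le L\exp\big(-cs^2/(1+s)\big)\le Le^{-cs/2}.
\]

Order the cells once and for all. On $E$, let $Q_i$ be the first occupied cell of the $i$-th group, and let $x_i$ and $y_i$ be its first positive and first negative $\rho'$-point. Condition on all the numbers of points and on all the other positions. The $2L$ selected points are then independent, with densities at most $\Lambda\ell^{-q}$, and
\[
V=v_1(x)+v_2(y)-2\Phi(x,y),\qquad\Phi(x,y)=\sum_{i,l=1}^LG_j(x_i-y_l),
\]
for some real functions $v_1,v_2$. By Fubini's theorem, we may also fix all but the first coordinate of each selected point. It thus suffices to bound, uniformly,
\[
I=\int_\Pi\int_\Pi e^{-2\ii u\Phi(x,y)}a_1(x)a_2(y)\,dx\,dy.
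\]
Here $x,y\in\R^L$ now denote the vectors of first coordinates, $\Pi$ is a cube of side $\ell$, and $a_1,a_2$ are measurable with $|a_1|,|a_2|\le C$.

The entries of the mixed Hessian $(\partial_{x_i}\partial_{y_l}\Phi)$ are values of $-\partial_1^2G_j$. On $3\Pi\times\Pi$, its diagonal entries are at least $c_0$, by \eqref{eq:local}. Its off-diagonal absolute row and column sums are at most $c_0/2$, by \eqref{eq:dominance}. Its quadratic form is therefore at least $c_0/2$ on unit vectors. For distinct $y,y'\in\Pi$, it follows that the function
\[
x\longmapsto\frac{\Phi(x,y)-\Phi(x,y')}{|y-y'|}
\]
has derivative at least $c_0/2$ on $3\Pi$ along the unit vector $(y-y')/|y-y'|$. Its derivatives of each order are uniformly bounded.

Let $\eta\ge\mathbf 1_\Pi$ be a smooth cutoff supported in $3\Pi$, with uniformly bounded derivatives. The Cauchy--Schwarz inequality in $x$, followed by $L+1$ integrations by parts along that unit vector, gives
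\begin{align*}
|I|^2&\le C\int_\Pi\int_\Pi\Big|\int\eta(x)e^{-2\ii u(\Phi(x,y)-\Phi(x,y'))}dx\Big|\,dy\,dy'\\
&\le C\int_\Pi\int_\Pi(1+|u||y-y'|)^{-L-1}\,dy\,dy'\le C\min(1,|u|^{-L}).
\end{align*}
Since $L\ge2A$, averaging over the conditioning completes the proof.
\end{proof}

\end{document}
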